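# Testing Against Tree Ordered Alternatives in One-way ANOVA with Many Treatments: Sharp Accuracy of the Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halder, Mondal and Kumar (2025) calibrate the likelihood ratio test against a tree order in heteroscedastic one-way ANOVA by a parametric bootstrap. They state its consistency for fixed variances and a fixed number $k$ of treatments. We bound the error of this bootstrap by an explicit function of $k$ and the sample sizes, uniformly in the variances. The bound has the exact worst-case order when $k\ge2$ is at most a constant multiple of the control sample size. In a balanced design with $n\to\infty$ replications, the bootstrap is uniformly consistent if and only if $\min(k/n,n/k)\to0$. In some unbalanced designs the size of the test tends to one. We then give a conditional calibration of the same statistic. It has level $\alpha$ in every finite sample and is asymptotically exact with no relation imposed between $k$ and the sample sizes.

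**Keywords:** Conditional test, Heteroscedasticity, Likelihood ratio test, Parametric bootstrap, Tree order

## 1 Introduction

Screening experiments compare many candidate treatments with one control, often with few replications and with a variability that depends on the treatment. A standard model is
$$X_{ij}=\mu_i+\epsilon_{ij},\qquad j=1,\dots,n_i,\quad i=0,1,\dots,k,$$
with independent errors $\epsilon_{ij}\sim N(0,\sigma_i^2)$ and unknown variances. Group $0$ is the control. The hypotheses are
$$H_0:\mu_0=\dots=\mu_k\quad\text{against}\quad H_1:\mu_0\le\mu_i\ \text{for all } i,\ \text{not all equal}.$$

Bartholomew (1961) derived the likelihood ratio test (LRT) for known variances, and Robertson and Wright (1985) treated a common unknown variance. Futschik and Pflug (1998) approximated its quantiles for large $k$ and equal variances. Han, Sen and Shen (2022) studied LRTs under general convex constraints in high dimension, with known variance.

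Halder, Mondal and Kumar (2025) introduced the LRT for unknown and unequal variances, with critical values from a parametric bootstrap (PB). Their Theorem 2 says that the Kolmogorov distance between the bootstrap and null distributions tends to zero in probability as $\min_i n_i\to\infty$. The variances and $k$ are fixed, and no rate is given.

Tuvaandorj (2026) gave general consistency criteria for bootstrap LRTs at a regular null model of fixed dimension, and used conditioning to repair failures. Bellio, Kosmidis, Salvan and Sartori (2022) justified the PB with $O(m^a)$ strata of size $m$, $a<3$. They consider a scalar parameter of interest and assume an Edgeworth expansion. Akritas and Papadatos (2004) studied heteroscedastic ANOVA with many groups and unrestricted alternatives. None of these results covers a growing number of order restrictions together with a growing number of unknown variances.

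This paper replaces the consistency theorem of Halder et al. by a finite-sample bound, uniform in the variances, and a matching lower bound. These results show that the PB can fail when $k$ is large, so we also construct a calibration valid for every $k$. The construction combines rotation tests (Langsrud, 2005) with the p-value of Berger and Boos (1994).

Sect. 2 gives the accuracy of the PB. Sect. 3 treats the conditional test, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Likelihood Ratio Test

Let $\lambda_l$ be the ratio of the global maxima of the likelihood under $H_0$ and under the tree order, and put $T=-2\log\lambda_l$. Write
$$s_i^2=\frac1{n_i}\sum_j(X_{ij}-\bar X_i)^2,\quad z_i=\frac{\sqrt{n_i}\,\bar X_i}{s_i},\quad b_i=\frac{\sqrt{n_i}}{s_i},\quad \rho_i(x)=n_i\log\Big(1+\frac{x^2}{n_i}\Big).$$
After maximizing over the variances, minus twice the log-likelihood is $\sum_i\rho_i(z_i-b_i\mu_i)$ plus a term free of the means. Given $\mu_0=t$, the best $\mu_i$ under the tree order is $\max(\bar X_i,t)$. Hence $T=\mathcal T(z,b)=A(z,b)-B(z,b)$, where
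$$A=\min_t\sum_{i=0}^k\rho_i(z_i-b_it),\qquad B=\min_t\Big\{\rho_0(z_0-b_0t)+\sum_{i=1}^k\rho_i\big((b_it-z_i)_+\big)\Big\}.\tag{2.1}$$
These problems need not be convex, and uniqueness of their solutions is not assumed.

The PB draws $X_{ij}^*$ from $N(0,S_i^2)$, where $S_i^2=n_is_i^2/(n_i-1)$. Let $F^*$ be the conditional distribution function of the bootstrap version of $T$, and let $F$ be the null distribution function of $T$. The PB test rejects when $T$ exceeds the $(1-\alpha)$-quantile of $F^*$.

### 2.1 Asymptotic Accuracy

Define the worst-case error
$$\mathcal E=\sup_{\sigma_0,\dots,\sigma_k>0}E\sup_x|F^*(x)-F(x)|.$$
It does not depend on the true means, and it is unchanged if $\lambda_l$ is used in place of $T$. Put
$$n=\min_{0\le i\le k}n_i,\qquad h=\sum_{i=1}^k\frac1{n_i},\qquad \varepsilon=\min\Big(\sqrt{\frac{k}{n_0}},\sqrt{\frac{n_0}{k}}\Big)+\sqrt{\frac hk}+\frac h{\sqrt k}.$$

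**Theorem 1.**

(a) *There is an absolute constant $C$ such that $\mathcal E\le C\varepsilon$ for every $k\ge1$ and every design with $n\ge15$.*

(b) *For every $K\ge1$ there are $c_K>0$ and $N_K$ such that $\mathcal E\ge c_K\min(1,\varepsilon)$ whenever $2\le k\le Kn_0$ and $n\ge N_K$.*

(c) *If $n\to\infty$, $k=O(n_0)$ and $h/\sqrt k\to\infty$, then the size of the PB test tends to one for every $\alpha\in(0,1)$.*

For fixed $k\ge2$, the theorem upgrades the consistency result of Halder et al. to the exact uniform rate $n^{-1/2}$, whatever the ratios of the sample sizes. The first term of $\varepsilon$ comes from estimating the control variance. The other two are the noise and the accumulated bias from estimating the treatment variances. Part (c) applies, for example, when each treatment has $m\to\infty$ observations and $n_0=k\gg m^2$.

**Corollary 1.** *Let $n\to\infty$, with $k\ge2$ varying arbitrarily.*

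(i) *If $k\le n_0$, then $\mathcal E\to0$ if and only if $k/n_0\to0$ and $h/\sqrt k\to0$.*

(ii) *If $n_0=\dots=n_k=n$, then $\mathcal E\to0$ if and only if $\min(k/n,n/k)\to0$.*

Thus the PB in a balanced design is uniformly consistent for few treatments, fails when $k$ is proportional to $n$, and recovers for larger $k$. It recovers because the control term in (2.1) grows only logarithmically, which limits the influence of the control variance.

## 3 Conditional Bootstrap Test

Let $X_i$ be the vector of observations in group $i$. Define
$$R_i(\mu)=|X_i-\mu\mathbf 1|,\qquad \Lambda(\mu)=\sum_in_i\log R_i(\mu)^2-\min_t\sum_in_i\log R_i(t)^2 .$$
If the common mean is $\mu$, then given the $R_i(\mu)$, the vectors $(X_i-\mu\mathbf 1)/R_i(\mu)$ are independent and uniform on unit spheres. This suggests the following procedure.

**Algorithm 1.** Put $\gamma=\alpha(k+n)^{-1/3}$.

*Step 1.* For a trial value $\mu$, generate $X_i'=\mu\mathbf 1+R_i(\mu)U_i$, with the $U_i$ independent and uniform on the unit spheres of $\mathbb R^{n_i}$.

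*Step 2.* With primes denoting statistics of $X'$, compute
$$p(\mu)=P(T'\ge T\mid X),\qquad p_1(\mu)=P(\Lambda'(\mu)\ge\Lambda(\mu)\mid X).$$

*Step 3.* Put $\mathcal C=\{\mu:p_1(\mu)>\gamma\}$. This set contains the null maximum likelihood estimate.

*Step 4.* Reject $H_0$ if $\hat p=\gamma+\sup_{\mu\in\mathcal C}p(\mu)\le\alpha$.

### 3.1 Asymptotic Accuracy

**Theorem 2.** *Let $0<\alpha<1/2$.*

(a) *For all $k\ge1$ and $n\ge2$, $\ \sup_{H_0}P(\hat p\le\alpha)\le\alpha$.*

(b) *If $n\ge6$ and $k+n\to\infty$, then $\inf_{H_0}P(\hat p\le\alpha)\to\alpha$.*

Part (a) is the usual Berger–Boos argument. The new assertion is (b): the correction is asymptotically free for all variances, even when $k\to\infty$ with six observations per group.

## 4 Concluding Remarks

The worst-case error of the PB has been determined up to constants for $2\le k=O(n_0)$. Uniform consistency has been characterized for all balanced designs with $n\to\infty$. The conditional test controls the level in every design, including those where the size of the PB test tends to one.

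For $k\gg n_0$, Theorem 1(a) is only an upper bound, and Corollary 1(ii) shows that it can be loose. The constants have not been evaluated. All statements concern exact resampling distributions and global optimization, so Monte Carlo and numerical errors are not included.

## Appendix

Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm and $x_-=(-x)_+$. The standard normal distribution function and density are $\Phi$ and $\varphi$. By location invariance, the null mean is taken to be $0$. Put $\tau=\sqrt k\,\varepsilon$ and $h_0=h+1/n_0$. Then
$$\tau=\frac{k\wedge n_0}{\sqrt{n_0}}+\sqrt h+h,\qquad \sqrt{h_0}+h_0\le2\tau,\qquad \tau\ge n^{-1/2}.$$

### A.1 Preliminary results

Let $a_i=\sqrt{n_i}/\sigma_i$ and $\delta_i=\log(\sigma_i/S_i)$. Take $Z\sim N(0,I_{k+1})$ and $w_i\sim n_i/\chi^2_{n_i-1}$, independent of each other and of $\delta$. Set
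$$z_i=\sqrt{w_i}\,Z_i,\qquad b_i=\sqrt{w_i}\,e^{\delta_i}a_i,\qquad T_\delta=\mathcal T(z,b).$$
Given $\delta$, the variable $T_\delta$ has law $F^*$. Putting $\delta=0$ gives a variable $T_0$ with law $F$, and every estimate for $T_\delta$ below also holds for $T_0$. If $n\ge15$ and $Y$ is any of $w_i-1$, $\log w_i$, $\delta_i$, $e^{\delta_i}-1$, the chi-square moments give
$$|EY|\le C/n_i,\qquad E|Y|^p\le Cn_i^{-p/2}\quad(2\le p\le6).\tag{A1}$$

We use the following modifications of (2.1).

- $\bar A$ is $A$ with every $\rho_i(x)$ replaced by $x^2$.
- $\bar B$ is $B$ with this replacement made for $i\ge1$ only.
- Subscripts $-$ and $+$ restrict the minimum to $t\le0$ and $t\ge0$.
- $T^\circ=\bar A(Z,a)-\bar B(Z,a)$.
- $T^G$ is $T^\circ$ with $\rho_0$ also replaced by the square.

With $u=a/|a|$, we have $T^\circ\ge T^G\ge\sum_{i\ge1}(Z_i)_+^2-(u\cdot Z)^2$. Chernoff's bound gives
$$P(T^\circ\le k/4)\le P(T^G\le k/4)\le Ce^{-ck}.\tag{A2}$$

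**Lemma 1.** *$B_-$ is nonincreasing in $b_1,\dots,b_k$ and invariant under a common rescaling of $b$. Multiplying $b_0$ by $e^\theta$ changes it by at most $|\theta|\min(|z|^2,3n_0+z_0^2)$. The same holds for $\bar B_-$.*

*Proof.* The first sentence is immediate. For the first bound, rescale $t$ to move the factor to the treatments. The $i$th treatment term has derivative at most $z_i^2/2$ in absolute value with respect to $\log|t|$. For the second bound, use $|v\rho_0'(z_0-v)|\le2n_0+|z_0|\sqrt{n_0}$. ∎

Call $W$ *admissible* if it is a finite sum of nonnegative functions of $(Z,w,\delta)$, each positively homogeneous in $Z$ of some degree in $[0,6]$.

**Lemma 2.** *If $n\ge15$, then $|T_\delta-T^\circ|\le W$ for an admissible $W$ with $\|W\|\le C\tau$.*

*Proof.* Put $Q=\sum_{i\ge0}z_i^4/n_i$, so that $\|Q\|\le Ch_0$. We use $x^2-x^4/(2n_i)\le\rho_i(x)\le x^2$. Each majorant obtained below is admissible.

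*Step 1: $\bar A-A$ at $(z,b)$.* For all real $x$ and $v$,
$$\rho_i(x-v)\ge(x-v)^2-4(x^4+v^4)/n_i.\tag{A3}$$
If $v^2\le n_i/16$, the right side is at least $x^2-2xv+\frac34v^2-4x^4/n_i$. If $v^2>n_i/16$, then
$$\rho_i(x-v)\ge x^2+n_i/64-Cx^4/n_i.$$
Indeed, for $x^2\le n_i/256$ the left side is at least $n_i\log(1+9/256)$. For larger $x^2$ the right side is negative when $C$ is large.

The sets $J(t)=\{i:b_i^2t^2>n_i/16\}$ are nested and do not depend on $Z$. If a set $J$ of size $j\ge0$ occurs among them, put
$$L_j=\sum_{i\notin J}b_iz_i\Big/\Big(\sum_{i\notin J}b_i^2\Big)^{1/2}.$$
Put $L_j=0$ if no such set occurs or its complement is empty.

When $J(t)$ has $j\ge1$ elements, the objective of $A$ is at least
$$|z|^2-CQ-\tfrac43L_j^2+jn/64\ \ge\ \bar A-CQ-CL_j^6/(jn)^2.$$
Here we used $x-y\le x^3/y^2$ for $x\ge0$, $y>0$. When $J(t)$ is empty and $|b||t|\ge3|L_0|$, the objective is at least $|z|^2-4Q$. In the remaining case, (A3) bounds it below by $\bar A-4Q-324L_0^4/n$. Thus
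$$0\le\bar A-A\le C\Big(Q+\frac{L_0^4}n+\sum_{j\ge1}\frac{L_j^6}{j^2n^2}\Big).$$
Given $(w,\delta)$, each $L_j$ is centred normal with variance at most $\max_iw_i$. Also $E\max_iw_i^6\le C(1+h_0)$ by (A1). So the majorant has norm at most $Ch_0$.

*Step 2: $\bar B-B$ at $(z,b)$.* Let $t$ attain $B$, and put $x_i=(b_it-z_i)_+$. If $t\le0$, then $x_i\le|z_i|$ and $\bar B-B\le Q$.

If $t>0$, each treatment term is at least its value at $0$. Comparison with $t=0$ therefore gives $\rho_i(x_i)\le\rho_i(z_i)+z_0^2$. When $z_0^2\le n$, exponentiating gives $x_i^2\le3z_i^2+2z_0^2$. When $z_0^2>n$, use $\bar B\le z_0^2+\sum_{i\ge1}(z_i)_-^2$ and $B\ge\sum_{i\ge1}\rho_i((z_i)_-)$. In all cases
$$0\le\bar B-B\le C(Q+h_0z_0^4),$$
and the right side has norm at most $Ch_0$.

It remains to pass from $(z,b)$ to $(Z,a)$ in the barred quantities.

*Step 3: $\bar A$.* With $u_i'=\sqrt{w_i}\,b_i/|b|$,
$$\bar A(z,b)-\bar A(Z,a)=\sum_i(w_i-1)Z_i^2-(u'\cdot Z)^2+(u\cdot Z)^2.$$
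We have $|u'-u|\le\max_i|\sqrt{w_i}-1|+2\max_i|b_i/a_i-1|$, so $E|u'-u|^4\le Ch_0^2$. The difference is a quadratic form in $Z$ with norm at most $C(\sqrt{h_0}+h_0)$.

*Step 4: $\bar B_-$.* First replace $(w_i,\delta_i)$ by $(1,0)$ for $i\ge1$. Put $t=-e^s$, $\psi(s)=(1-e^s)_+^2$ and $y_i=\log((Z_i)_-/a_i)$. The change is at most
$$\sup_s\Big|\sum_{i\ge1,\ Z_i<0}Z_i^2\{w_i\psi(s-y_i+\delta_i)-\psi(s-y_i)\}\Big|,\tag{A4}$$
which is homogeneous of degree two in $Z$. The expression in braces equals
$$(w_i-1)\psi(s-y_i)+w_i\delta_i\psi'(s-y_i)+O(w_i\delta_i^2).$$
The remainders and the means of the two coefficients contribute at most $Ch$ in norm.

For the centred parts, condition on $Z$ and sort the indices by $y_i$. Both $\psi$ and $\psi'$ have bounded variation, so Abel summation bounds each supremum by a constant times a maximal partial sum. By Doob's inequality, these have conditional second moment at most $C\sum Z_i^4/n_i$. Hence (A4) has norm at most $C(\sqrt h+h)$.

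Next replace $w_0$ by $1$. The value $\rho_0(\sqrt{w_0}x)$ lies between $\rho_0(x)$ and $w_0\rho_0(x)$, and within $n_0|\log w_0|$ of $\rho_0(x)$. So the change is bounded both by $|w_0-1||Z|^2$ and by $n_0|\log w_0|$. Finally remove $\delta_0$ by Lemma 1. In these last two operations, use the bounds involving $|Z|^2$ if $k\le n_0$, and the other bounds otherwise. Their norm is at most $C(k\wedge n_0)/\sqrt{n_0}$.

*Step 5: $\bar B_+$.* Write $\bar B_+=\sum_{i\ge1}w_i(Z_i)_-^2+M(w,\delta)$, where
$$M(w,\delta)=\min_{t\ge0}\Big\{\rho_0\big(\sqrt{w_0}(Z_0-e^{\delta_0}a_0t)\big)+\sum_{i\ge1}w_i\big[(e^{\delta_i}a_it-Z_i)_+^2-(Z_i)_-^2\big]\Big\}.$$
The bracketed terms are nonnegative and nondecreasing in $t$. Hence $0\le M\le w_0Z_0^2$, and a minimizer satisfies $e^{\delta_0}a_0t\le(Z_0)_+$.

Let $\eta=\max_i(|\log w_i|+|\delta_i|)$. Take a minimizer $t$ for either of $M(w,\delta)$ and $M(1,0)$, and use $e^{-\eta}t$ in the other problem. No bracket increases, and the control residual moves by at most $2\eta|Z_0|$. The weights change the objective by a factor at most $e^\eta$. For $\eta\le1$ this gives
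$$|M(w,\delta)-M(1,0)|\le C\eta(1+w_0)Z_0^2,$$
and for $\eta>1$ the same bound is trivial. Its norm is at most $C\sqrt{h_0}$. The sum $\sum(w_i-1)(Z_i)_-^2$ has norm at most $C(\sqrt h+h)$.

Since $\bar B=\min(\bar B_-,\bar B_+)$, the lemma follows. ∎

The next lemma is a concentration inequality with a random width, of the kind used by Chen and Shao (2007).

**Lemma 3.** *For admissible $W$ and $x>0$,*
$$P(|T^\circ-x|\le W\mid\delta)\le C\sqrt k\,E(W\mid\delta)/x.$$

*Proof.* Write $Z=r\Theta$ with $r=|Z|$, and condition on $(\Theta,w,\delta)$. Let $m$ be the conditional mean of $W$. The ratio $T^\circ/r^2$ is nondecreasing in $r$, because $\rho_0(rv)/r^2$ is nonincreasing and all other terms are homogeneous of degree two.

On the shell $j-1\le r/\sqrt{k+1}<j$, we have $W\le y:=Cmj^6$. The density of $\log r$ there is at most $C\sqrt k\,e^{-cj^2}$, and the shell has probability at most $Ce^{-cj^2}$. If $y\le x/2$, the condition $|T^\circ-x|\le y$ confines $\log r$ to an interval of length
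$$\tfrac12\log\frac{x+y}{x-y}\le\frac{2y}x.$$
If $y>x/2$, use the probability of the shell. In both cases the contribution is at most $C\sqrt k\,mj^6e^{-cj^2}/x$. Sum over $j$. ∎

To handle the atom of $T$ at zero, let $d=d_a$ be the signed distance, negative inside, to the cone
$$P_a=\{x\in\mathbb R^{k+1}:x_i/a_i\le a\cdot x/|a|^2,\ 1\le i\le k\}.$$
The function $d$ is convex and $1$-Lipschitz, and $|\nabla d|=1$ almost everywhere.

**Lemma 4.** (i) *$T^G=d(Z)_+^2$. For arbitrary $(z,b)$, if $|z|^2\le\eta n$ and $\max_i|\log(b_i/a_i)|\le\eta\le c$, then*
$$\sqrt{\mathcal T(z,b)}=(d(z)+\zeta)_+,\qquad|\zeta|\le C\eta|z|.$$

(ii) *For $y\in\mathbb R$ and $0<v\le1$,*
$$E\big[(1+|Z|)^3\mathbf 1\{|d(Z)-y|\le v\}\big]\le Cv\,E\big[(1+|Z|)^4\mathbf 1\{d(Z)\le y+2\}\big].$$

*Proof.* (i) Both minima in (2.1) are at most $|z|^2$, so all residuals at the minima satisfy $x^2\le2|z|^2$. Outside this range, continue $\rho_i$ by its second-order Taylor polynomials at the endpoints. The minima are unchanged, and now $\rho_i''=2+O(\eta)$ everywhere.

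For $\nu\in\mathbb R^k$, with $\nu_0=0$, define
$$f(\nu)=\min_t\sum_{i\ge0}\rho_i(b_i(\nu_i-t)),\qquad \nu^\top\Gamma\nu=\min_t\sum_{i\ge0}a_i^2(\nu_i-t)^2.$$
Then $\nabla f(0)=0$. The Hessian of $f$ is the form $\nu\mapsto\min_t\sum b_i^2\rho_i''\,(\nu_i-t)^2$, so it lies between $2(1\pm C\eta)\Gamma$.

Put $D_i=z_i/b_i-z_0/b_0$ and $S=\nabla f(D)/2$. Then
$$\mathcal T=\max_{\nu\ge0}\{f(D)-f(D-\nu)\}=(1+O(\eta))\max_{\nu\ge0}\{2\nu^\top S-\nu^\top\Gamma\nu\}.$$
The last maximum is the squared distance from $\Gamma^{-1/2}S$ to the cone $P=\{y:\Gamma^{1/2}y\le0\}$. Integrating the Hessian from $0$ to $D$ gives
$$|\Gamma^{-1/2}S-\Gamma^{1/2}D|\le C\eta|\Gamma^{1/2}D|.$$

The map $\Pi x=\Gamma^{1/2}(x_i/a_i-x_0/a_0)_{i\ge1}$ has kernel $\mathbb Ra$, is an isometry on $a^\perp$, and satisfies $\Pi^{-1}P=P_a$. Moreover $|\Gamma^{1/2}D-\Pi z|\le C\eta|z|$. Since $P$ is a cone, $\sqrt{\mathcal T}$ is therefore the distance to $P$ from a point within $C\eta|z|$ of $\Pi z$. This proves the second assertion. The same calculation for squares, with $b=a$, has no error terms and proves the first.

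(ii) We use the divergence theorem, as in bounds on Gaussian surface area (Ball, 1993). Let $g(x)$ be $(1+|x|)^3$ times the density of $Z$. Let $\chi$ be the tent function that rises from $0$ to $1$ on $[y-v,y+v]$ and returns to $0$ at $y+v+1$. The Laplacian of $d$ is a nonnegative measure, so $\int\nabla d\cdot\nabla(\chi(d)g)\le0$. Hence
$$\frac1{2v}\int_{|d-y|\le v}g\le\int_{d\le y+2}(g+|\nabla g|).\qquad∎$$

### A.2 Proof of Theorem 1(a)

By Lemmas 2 and 3, applied to $T_\delta$ and to $T_0$,
$$E\sup_{x\ge k/8}|F^*(x)-P(T^\circ\le x)|+\sup_{x\ge k/8}|F(x)-P(T^\circ\le x)|\le C\varepsilon.$$
Monotonicity and (A2) then give $\mathcal E\le C\varepsilon+Ce^{-ck}$. Since $\varepsilon\ge(kn)^{-1/2}$, this proves (a) when $n\le C_0k^{10}$, where $C_0$ is a large absolute constant.

Suppose $n>C_0k^{10}$. Only the range $0\le x<k/8$ remains. Put
$$\eta=n^{-1/2}+\max_i(|\log w_i|+|\delta_i|),$$
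so that $E\eta\le C\sqrt{k/n}$. By (A1) and Markov's inequality, the event $\{\eta\le n^{-1/4},\ |Z|\le n^{1/5}\}$ fails with probability at most $C/n\le C\varepsilon$. On this event, Lemma 4(i) shows that $\{T_\delta\le x\}$ and $\{T^G\le x\}$ can differ only if
$$|d(Z)-\sqrt x|\le C\eta|Z|.$$

Condition on $(w,\delta)$ and split into the shells $j-1\le|Z|<j$, where $j\le n^{1/5}+1$. Apply Lemma 4(ii) with $v=C\eta j\le1$. By Cauchy–Schwarz and (A2), the expectation on its right side is at most $Ce^{-ck}$. The conditional probability of disagreement on the good event is thus at most
$$C\sum_jj^{-3}\,\eta j\,e^{-ck}\le C\eta e^{-ck},$$
uniformly in $x<k/8$. Its mean is at most $C\sqrt{k/n}\,e^{-ck}\le C\varepsilon$. The same comparison with $T^G$ holds for $T_0$. ∎

### A.3 Proof of Theorem 1(b) and (c)

Consider any sequence of designs with $n\to\infty$ and $2\le k\le Kn_0$. For (b), it suffices to find a subsequence on which $\mathcal E/\min(1,\varepsilon)$ is bounded away from zero. Constants may now depend on the subsequence.

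**Case 1: $k$ is constant.** Here $\varepsilon\asymp n^{-1/2}$. Take all $a_i=1$, and apply Lemma 4(i) with $b$ in the role of $a$ and $\eta=n^{-4/5}$. On $\{|z|\le n^{1/10}\}$, the events $\{T_\delta=0\}$ and $\{z\in P_b\}$ differ only within distance $Cn^{-7/10}$ of the $k$ hyperplanes bounding $P_b$. They therefore differ with probability $O(n^{-7/10})$.

The function $\pi(w,\delta)=P(z\in P_b\mid w,\delta)$ is an orthant probability of a nonsingular normal vector, so it is smooth. Taylor's formula gives
$$F^*(0)-F(0)=\sum_{i=0}^k\delta_i\,\partial_{\delta_i}\pi(1,0)+o_{L^1}(n^{-1/2}).$$
At $w=1$, with $\omega_i=e^{2\delta_i}$ and $\Omega=\sum_{i\ge0}\omega_i$, the correlations of that normal vector are
$$-\big\{\omega_i\omega_j/((\Omega-\omega_i)(\Omega-\omega_j))\big\}^{1/2},\qquad1\le i<j\le k.$$
They have positive derivatives in $\omega_0$. By Plackett (1954), a nonsingular normal orthant probability has a positive derivative in each correlation. Hence $\partial_{\delta_0}\pi(1,0)>0$.

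By scale invariance and symmetry, each of the other derivatives equals $-\partial_{\delta_0}\pi(1,0)/k$. The $\sqrt{n_i}\,\delta_i$ are independent and asymptotically $N(0,1/2)$. Therefore $E|F^*(0)-F(0)|\ge cn^{-1/2}$.

**Case 2: $k\to\infty$ and $k/n_0\to g\in[0,K]$.** Here $\tau\asymp k/\sqrt{n_0}+\sqrt h+h$. Take $a_0^2=\kappa k$ and $a_i=1$ for $i\ge1$. Put
$$m(t)=E(t-Z_1)_+^2,\qquad f_0(t)=g^{-1}\log(1+g\kappa t^2),$$
with $f_0(t)=\kappa t^2$ if $g=0$. Fix $\kappa>0$ so small that
$$\min_t\{\kappa t^2+m(t)\}<\min\{m(-2),K^{-1}\log2\}.$$
Every minimizer of $f_0+m$ then satisfies $t<-2$ and $g\kappa t^2<1$. The function is strictly convex where $g\kappa t^2<1$, so it has a unique minimizer $t_*<-2$.

*Localization.* Divided by $k$, the objectives of $B$ and $A$ converge in probability, uniformly on compact sets, to $f_0+m$ and $f_0+1+t^2$ respectively. This holds both with $\delta$ and with $\delta=0$. The control term confines the minimizers to a compact set with probability tending to one. So the minimizers converge to $t_*$ and $0$ respectively.

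Write $q_i(t)=\rho_i(\sqrt{w_i}(t-Z_i)_+)$. On a compact set, $\sum_i(q_i-Eq_i)$ is uniformly $O_P(\sqrt k)$, as one sees by integrating its derivative. The same holds without the positive parts. At $\delta=0$, the control term is uniformly $\rho_0(a_0t)+O_P(\sqrt k+k/\sqrt{n_0})$. Consequently, for some constants $x_k$, the variables
$$U=(T_0-x_k)/\sqrt k$$
are tight.

*Expansion.* Put $\xi_i=e^{\delta_i}-1$ and $\tilde\xi_i=\xi_i-E\xi_i$. Uniformly in $i$, we have $n_iE\xi_i\to3/4$ and $n_iE\xi_i^2\to1/2$. Choose intervals $I$ shrinking to $t_*$ that contain both minimizers of $B$ with probability tending to one. The change in $B$ lies between the changes of its objective at these two minimizers, so it suffices to expand uniformly on $I$.

The control term changes by $kt_*f_0'(t_*)\tilde\xi_0+o_P(\tau)$. The $i$th treatment term changes by
$$\tilde\xi_i\,tq_i'(t)+\Big[(E\xi_i)\,tq_i'(t)+t^2\xi_i^2\int_0^1(1-v)q_i''(t+vt\xi_i)\,dv\Big].$$
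Note that $|q_i''|\le2w_i$. Since the $\tilde\xi_i$ are centred and independent of the $q_i$,
$$E\sup_{t\in I}\Big|\sum_i\tilde\xi_i\{tq_i'(t)-t_*q_i'(t_*)\}\Big|\le\int_IE\Big|\sum_i\tilde\xi_i(tq_i')'\Big|\,dt=o(\sqrt h).$$
By uniform integrability, $n_i$ times the square bracket differs from
$$\tfrac32t_*(t_*-Z_i)_++n_i\xi_i^2t_*^2\,\mathbf 1\{Z_i<t_*\}$$
by a quantity whose supremum over $I$ is $o_{L^1}(1)$, uniformly in $i$. These variables are independent and have bounded variances. Their means tend to
$$\beta_*=\tfrac12t_*\{4t_*\Phi(t_*)+3\varphi(t_*)\}.$$
Mills' inequality gives $|t|\Phi(t)\ge\frac45\varphi(t)$ for $t\le-2$, so $\beta_*>0$. As $\sum_{i\ge1}n_i^{-2}\le h/n$, the brackets sum to $\beta_*h+o_P(\tau)$.

The same calculation for $A$ has $0$ in place of $t_*$, and gives a change of $o_P(\tau)$. Thus
$$T_0-T_\delta=\ell+o_P(\tau),\qquad \ell=kt_*f_0'(t_*)\tilde\xi_0+t_*\sum_{i\ge1}\tilde\xi_iq_i'(t_*)+\beta_*h,\tag{A5}$$
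where $t_*f_0'(t_*)>0$.

*Conclusion.* Put $U'=(T_\delta-x_k)/\sqrt k$. Integration by parts gives
$$|E\{\Phi(U)-\Phi(U')\mid\delta\}|\le\sup_x|F^*(x)-F(x)|.\tag{A6}$$

Suppose first that $\varepsilon\to0$. By Lemma 2, $(T_0-T_\delta)/\tau$ is bounded in $L^2$, and $\ell/\tau$ is also bounded in $L^2$. So (A5) gives
$$\Phi(U)-\Phi(U')=k^{-1/2}\varphi(U)\ell+o_{L^1}(\varepsilon).$$
Now $U$ is tight, $q_i'(t_*)\ge0$ and $P(q_i'(t_*)\ge1)\ge c$. Hence $E\varphi(U)$ and all the $E\{\varphi(U)q_i'(t_*)\}$ lie in $[c,C]$. It follows that $Y=E\{\varphi(U)\ell\mid\delta\}$ is a constant plus a sum of independent centred variables, with $EY^2\ge c\tau^2$ and $EY^4\le C\tau^4$. Hölder's inequality gives $E|Y|\ge c\tau$. By (A6), $\mathcal E\ge c\varepsilon$.

Suppose instead that $\varepsilon\ge c$. The middle term of $\ell$ is then $O_P(\sqrt h)=o_P(\tau)$. The event $\{\tilde\xi_0\ge n_0^{-1/2}\}$ depends only on $\delta$ and has probability bounded below. On it, (A5) gives $U-U'\ge c$ outside a set of vanishing probability. Tightness of $U$ and (A6) give $\mathcal E\ge c$. This proves (b).

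Finally, if $h/\sqrt k\to\infty$, then $k\to\infty$ and (A5) gives $T_\delta=x_k-\beta_*h+o_P(h)$. With probability tending to one, the bootstrap critical value is below $x_k-\beta_*h/2$. The observed statistic is $x_k+O_P(\sqrt k)$, so it exceeds this value with probability tending to one. This proves (c). ∎

### A.4 The conditional null distribution

For a null sample, put $c_i=\sqrt{n_i}\bar X_i/R_i(0)$ and $\beta_i=\sqrt{n_i}/R_i(0)$. The $c_i$ are independent coordinates of uniform points on spheres, and are independent of $\beta$. Moreover
$$z_i=\frac{\sqrt{n_i}\,c_i}{\sqrt{1-c_i^2}},\qquad b_i=\frac{\sqrt{n_i}\,\beta_i}{\sqrt{1-c_i^2}}.$$
For $n\ge6$ we have $Ez_i^4\le C$. Define
$$D(t)=\sum_{i\ge0}n_i\log(1-2c_i\beta_it+\beta_i^2t^2),\qquad G(t)=\sum_{i\ge0}n_i\log(1+\beta_i^2t^2),$$
$$\Xi=\sup_t\{G(t)/4-D(t)\},\qquad \tilde T=\sum_{i\ge1}\rho_i(z_i)-B_-.$$
Note that $D(t)=\Lambda(t)-\Lambda(0)$, so $\Lambda(0)=-\min D\le\Xi$.

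We use the following consequence of $(f^2)'=2ff'$. For independent, centred, absolutely continuous random functions $f_i$ vanishing at $-\infty$,
$$E\sup_{s\le s_0}\Big(\sum_if_i(s)\Big)^2\le\sum_iE\int_{-\infty}^{s_0}(f_i^2+f_i'^2)\,ds.\tag{A7}$$

**Lemma 5.** *Let $n\ge6$. Conditionally on any $\beta$, for $x>0$ and $y\ge0$:*

(i) $P(\Xi>x)\le C/x$;

(ii) $P(|T-\tilde T|>x)\le C/x$;

(iii) $\sup_{x'}P(|T-x'|\le y\sqrt k)\le C(y+k^{-1/4})$.

*Proof.* (i) Put $u_i=\beta_it$ and $\kappa_i=2u_i/(1+u_i^2)$. Then $D-G=\sum f_i$, where $f_i=n_i\log(1-\kappa_ic_i)$.

Let $\Psi$ be the digamma function. By its concavity,
$$-E\log(1-c_i^2)=\Psi(n_i/2)-\Psi((n_i-1)/2)\le1/(n_i-2).$$
Symmetry of $c_i$ and concavity of the logarithm now give
$$Ef_i=\frac{n_i}2E\log(1-\kappa_i^2c_i^2)\ge-\frac{n_i\kappa_i^2}{2(n_i-2)}\ge-\frac{n_i}2\log(1+u_i^2).$$
Thus $ED\ge G/2$.

On either half-line, put $s=\log|t|$. Both $|f_i|$ and $|df_i/ds|$ are at most $n_i|\kappa_i||c_i|/(1-|c_i|)$, whose second moment is at most $Cn_i\kappa_i^2$. Also $\sum n_i\kappa_i^2\le2\,dG/ds$. So (A7) yields
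$$E\sup_{G(t)\le v}|D-ED|^2\le Cv.$$
If $\Xi>x$, then $ED-D>x+G/4$ at some $t$. Apply Chebyshev's inequality on $\{G\le x\}$ and on the sets $\{2^{j-1}x<G\le2^jx\}$, $j\ge1$. The sum of the bounds is at most $C/x$.

(ii) We have $A=\sum_{i\ge0}\rho_i(z_i)-\Lambda(0)$. The treatment terms of $B$ are nondecreasing in $t$, so $0\le B_--B\le z_0^2$. Hence $|T-\tilde T|\le2z_0^2+\Xi$.

(iii) Treatments with $c_i>0$ contribute nothing to $B_-$. Condition on $c_0$, on all signs, and on the negative $c_i$. Then $\tilde T$ is a constant plus the independent variables $\rho_i(z_i)$ with $i\ge1$ and $c_i>0$. These have variances bounded below and third moments bounded above. There are at least $k/4$ of them, except with probability $e^{-ck}$. Apply the Berry–Esseen theorem, and then (ii) with $x=k^{1/4}$. ∎

### A.5 Proof of Corollary 1

Part (i) follows from Theorem 1(a) and (b), since $h/k\le1/n$. In (ii), necessity follows from Theorem 1(b), applied along a subsequence on which $k/n$ has a positive finite limit. When $k\le n^{3/2}$, sufficiency follows from Theorem 1(a).

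Let $k>n^{3/2}$. Chi-square tail bounds give
$$\max_i|\delta_i|=O_P\big(\sqrt{(\log k)/n}+(\log k)/n\big).$$
By Lemma 1, introducing $\delta$ changes $B_-$ by at most $2(3n+z_0^2)\max_i|\delta_i|$. This is $O_P(\sqrt{n\log k}+\log k)=o_P(\sqrt k)$. By Lemma 5(ii), $T_\delta-T_0=o_P(\sqrt k)$ uniformly in the variances. Lemma 5(iii) now gives, for each $y>0$,
$$E\sup_x|F^*-F|\le C(y+k^{-1/4})+P(|T_\delta-T_0|>y\sqrt k)=Cy+o(1).$$
Let $y\downarrow0$. ∎

### A.6 Proof of Theorem 2

(a) At the true mean $0$, both $p(0)$ and $p_1(0)$ are valid conditional p-values. Hence
$$P(\hat p\le\alpha)\le P(p_1(0)\le\gamma)+P(p(0)\le\alpha-\gamma)\le\alpha.$$

(b) Condition on $\beta$. All estimates below are uniform in $\beta$. Lemma 5(i), applied to the resampled data, shows that $\Lambda(\mu)\le C/\gamma$ for $\mu\in\mathcal C$. For such $\mu$,
$$G(\mu)/4\le D(\mu)+\Xi\le C/\gamma+\Xi.$$
With probability tending to one, therefore, $\mathcal C\subset[-\bar t,\bar t]$, where
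$$G(\bar t)=M:=C'/\gamma=O\big((k+n)^{1/3}\big)$$
and $C'$ is a large absolute constant. All suprema over $\mu$ below are over this interval.

Generate the resamples for all $\mu$ from one independent copy $(c_i')$ of $(c_i)$, and let $(z',b')$ correspond to $(c',\beta)$. The resampled statistic at $\mu$ is
$$T'_\mu=\mathcal T\big(z',(b_i'e^{\theta_i})_i\big),\qquad\theta_i=-\tfrac12\log(1-2c_i\beta_i\mu+\beta_i^2\mu^2).$$
In the notation of Lemma 5, $n_i\kappa_i^2\le4M$. The bound on $f_i$ given there shows that, for each $i$,
$$\sup_\mu n_i|\theta_i|\le M/2+\sqrt{n_iM}\,|c_i|/(1-|c_i|)=O_P(M).\tag{A8}$$
By passing to subsequences, it suffices to treat two cases.

**Case 1: $k\to\infty$.** By Lemma 1 and (A8), introducing $\theta_0$ changes $B_-$ by $O_P(M(k\wedge n_0)/n_0)$. This is $o_P(\sqrt k)$, since
$$\frac{k\wedge n_0}{n_0\sqrt k}\le\frac1{\sqrt{\max(k,n_0)}}.$$

For the treatments, put $g_i(s)=\rho_i\big(((z_i')_--b_i'e^s)_+\big)$. Introducing $\theta_i$ replaces $g_i(s)$ by $g_i(s+\theta_i)$. The derivative $g_i'$ is absolutely continuous. With $v=b_i'e^s$, both $|g_i'|$ and $|g_i''|$ are at most $2v|z_i'|\mathbf 1\{v\le|z_i'|\}$.

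Let $J=\{i\ge1:\beta_i\bar t>1/2\}$. Since $G(\bar t)=M$,
$$|J|+\bar t^{\,2}\sum_{i\notin J}\beta_i^2\le CM/n,$$
where sums now run over treatments only. For $i\notin J$ we have $\theta_i=c_i\beta_i\mu+O(\beta_i^2\mu^2)$. Uniformly in $\mu$, the treatments therefore change $B_-$ by at most
$$\sum_{i\in J}z_i'^2+C\bar t^{\,2}\sum_{i\notin J}\beta_i^2z_i'^2+\bar t\,\sup_s\Big|\sum_{i\notin J}c_i\beta_ig_i'(s)\Big|.$$
The $c_i$ are centred and independent of the $g_i$, and $\int(g_i'^2+g_i''^2)\,ds\le4z_i'^4$. By (A7), the display has mean at most $C(M/n+\sqrt{M/n})=o(\sqrt k)$. Thus
$$\sup_\mu|\tilde T_\mu'-\tilde T_0'|=o_P(\sqrt k).$$

Lemma 5(ii) holds under the resampling law for every $\mu$. Together with Lemma 5(iii), it gives, for each $y>0$,
$$\sup_\mu p(\mu)\le P(T_0'\ge T-y\sqrt k\mid X)+o_P(1)\le p(0)+Cy+o_P(1).$$
By Lemma 5(iii), the atoms of $T$ vanish uniformly, so $p(0)$ is asymptotically uniform on $(0,1)$. Since $\gamma\to0$ and $y$ is arbitrary, $\liminf P(\hat p\le\alpha)\ge\alpha$.

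**Case 2: $k$ is constant and $n\to\infty$.** By (A8), $\sup_\mu\max_i|\theta_i|=o_P(1)$. Lemma 4(i), with $a_i=\sqrt{n_i}\,\beta_i$, gives
$$\sqrt T=d(z)_++o_P(1),\qquad\sup_\mu\big|\sqrt{T_\mu'}-d(z')_+\big|=o_P(1).$$
The laws of $z$ and $z'$ converge to that of $Z$ in total variation. By Lemma 4(ii), $d(Z)$ has a density bounded in terms of $k$ alone. Also $P(d(Z)>0)\ge1/2$, because $P_a$ lies in a half-space through the origin.

Fix $0<\alpha'<\alpha$ and choose $y$ with $P(d(Z)>y)=\alpha'$. Then $y$ is bounded away from zero. The event $\{d(z)>y\}$ has probability $\alpha'+o(1)$, and on it $\sup_\mu p(\mu)\le\alpha'+o_P(1)$. Hence $\liminf P(\hat p\le\alpha)\ge\alpha'$. Let $\alpha'\uparrow\alpha$.

In both cases, part (a) supplies the matching upper bound. ∎
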